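# Sparsity and Parallel Acquisition: Short Proofs of the Uniform and Nonuniform Recovery Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chun, Li and Adcock showed that a sparse signal can be recovered from several independent sensors with a total number of measurements that need not grow with the number of sensors. We give short, self-contained proofs of both of their theorems, each in a stronger form. The first part treats their main result, the restricted isometry property for subgaussian sensing. Its proof needs one Gaussian integral and the parallelogram law, and no nets, Orlicz norms or Bernstein inequality. The second part treats their nonuniform guarantee for incoherent sensing. There a single supermartingale replaces the golfing scheme and all of its concentration estimates.

## I. Introduction

In parallel acquisition, $C$ sensors observe one signal $x\in\mathbb C^N$, and the data are

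$$
y=Ax+w,\qquad A=\frac1{\sqrt m}\begin{bmatrix}\tilde A_1H_1\\ \vdots\\ \tilde A_CH_C\end{bmatrix},\qquad \|w\|_2\le\eta. \tag{1}
$$

Each $\tilde A_c$ is a random $(m/C)\times N$ matrix. We consider *distinct sampling*, in which all $m$ rows are independent. The *sensor profiles* $H_c$ are deterministic $N\times N$ matrices obeying the joint isometry condition

$$
C^{-1}\sum_{c=1}^C H_c^*H_c=I. \tag{2}
$$

The signal is estimated by basis pursuit:

$$
\min_{z\in\mathbb C^N}\|z\|_1\quad\text{subject to}\quad\|Az-y\|_2\le\eta. \tag{3}
$$

### A. Previous work

Chun, Li and Adcock [1] give two theorems for this problem. Their main new result [1, §III] is uniform: for subgaussian rows, the restricted isometry constant of $A$ satisfies $\delta_s<\delta$ with probability at least $1-\epsilon$ once

$$
m\gtrsim\delta^{-2}\,\Xi^2\,\big(s\log(2N/s)+\log(2/\epsilon)\big),\qquad \Xi=\max_c\|H_c\|_{2\to2}^2. \tag{4}
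$$

The proof estimates subexponential tails, applies Bernstein's inequality, and then quotes the covering argument of [4], [5, Thm. 9.11]. For matrices with independent entries, Chun and Adcock [6, Thm. 2.6] later reduced $\Xi^2$ to $\Xi$ using bounds for suprema of chaos processes. For isotropic rows on a single subspace, Zhivotovskiy [7, Prop. 2] avoids coverings by combining entropy duality with Orlicz norm estimates.

The other theorem [1, §II] is nonuniform. It recovers a fixed signal from incoherent rows when

$$
m\gtrsim s\,\mu\,\max_c\|H_c\|_{1\to1}^2\,L,\qquad L=\log(N/\epsilon)+\log(s)\log(s/\epsilon), \tag{5}
$$

where $\mu$ is the coherence and $L$ is as specified in [3, Thm. 2.4]. It is deduced from [2, Cor. 3.1], which rests on the method of Candès and Plan [8]. That method combines several consequences of the matrix and vector Bernstein inequalities with an inexact dual certificate, built in batches by Gross's golfing scheme [9].

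### B. Contributions

In §II we prove the main theorem of [1] under its original hypotheses, with $\Xi$ in place of $\Xi^2$. The key observation is that one badly distorted sparse vector forces a large volume of badly distorted vectors. Fubini's theorem then turns a bound for a fixed vector into a uniform one.

In §III, which is independent of §II, we prove the nonuniform theorem with $\log(N/\epsilon)$ in place of $L$. We start from the expected measurements and exchange them for the actual ones, one row at a time. The corollaries on sparse and distributed vectors that [1] quotes from [3] are not treated here.

### C. Notation

We write $e_k$ for the canonical basis vectors and $P_S$ for the coordinate projection onto $S\subseteq\{1,\dots,N\}$. The $\ell_1$-distance from $x$ to the $s$-sparse vectors is $\sigma_s(x)_1$. The constant $\delta_s$ is the maximum of $\big|\|Ax\|_2^2-\|x\|_2^2\big|$ over $s$-sparse $x$ with $\|x\|_2\le1$. When $A$ is real it suffices to take $x$ real, as one sees by separating real and imaginary parts.

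## II. Distinct sampling with subgaussian rows: Uniform recovery

### A. Setup

As in [1, §III], the matrices $\tilde A_c$ and $H_c$ are real, and every row $\tilde a$ of $\tilde A_c$ satisfies

$$
\mathbb E\langle\tilde a,u\rangle^2=\|u\|_2^2,\qquad \mathbb E\exp\langle\tilde a,u\rangle\le\exp(\alpha_c\|u\|_2^2),\qquad u\in\mathbb R^N. \tag{6}
$$

The entries within a row may be dependent. Put $\alpha=\max_c\alpha_c$. Expanding (6) at $u=0$ shows that $\alpha\ge1/2$, and (2) gives $\Xi\ge1$. Define the quadratic form

$$
Q(x)=\|Ax\|_2^2-\|x\|_2^2.
$$

### B. Uniform recovery guarantee

**Lemma 1 (A fixed vector is rarely distorted).** *For $x\in\mathbb R^N$ with $\|x\|_2\le1$, and for $0<t\le1$,*

$$
\mathbb P(|Q(x)|\ge t)\le2\exp\Big(-\frac{t^2m}{128\,\alpha^2\,\Xi}\Big).
$$

*Proof.* Let $X_i=\sqrt m\,(Ax)_i$ and $v_i=\mathbb EX_i^2$. If row $i$ belongs to sensor $c$, then $v_i=\|H_cx\|_2^2\le\Xi$. By (2), $\sum_iv_i=m\|x\|_2^2\le m$.

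Put $W_i=X_i^2/(8\alpha\Xi)$, and let $g$ be an independent standard Gaussian variable. By (6),

$$
\mathbb E\,\mathrm e^{W_i}=\mathbb E\exp\Big(\frac{gX_i}{2\sqrt{\alpha\Xi}}\Big)\le\mathbb E\exp\Big(\frac{g^2v_i}{4\Xi}\Big)=\Big(1-\frac{v_i}{2\Xi}\Big)^{-1/2}\le1+\frac{v_i}{2\Xi}.
$$

For $|\theta|\le1$ and $W\ge0$, comparing power series gives $\mathrm e^{\theta W}\le1+\theta W+\theta^2(\mathrm e^W-1)$. Hence $\mathbb E\,\mathrm e^{\theta W_i}\le\exp\big(\theta\,\mathbb EW_i+\theta^2v_i/(2\Xi)\big)$, and by independence

$$
\mathbb E\exp\Big(\frac{\theta mQ(x)}{8\alpha\Xi}\Big)=\prod_{i=1}^m\mathbb E\,\mathrm e^{\theta(W_i-\mathbb EW_i)}\le\exp\Big(\frac{\theta^2m}{2\Xi}\Big).
$$

Apply Markov's inequality with $\theta=\pm t/(8\alpha)$. ∎

**Lemma 2 (One distorted vector forces many).** *Let $Q$ be any quadratic form on $\mathbb R^s$, and let $B$ be the unit ball. If $\max_B|Q|\ge\delta$, then $E=\{x\in B:|Q(x)|\ge\delta/8\}$ satisfies*

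$$
\operatorname{vol}(E)\ge\frac{\operatorname{vol}(B)}{3\cdot2^s}.
$$

*Proof.* Choose $u\in\frac12B$ with $|Q(u)|\ge\delta/4$. For each $z\in\frac12B$, the parallelogram law

$$
Q(z+u)+Q(z-u)-2Q(z)=2Q(u)
$$

shows that one of $z+u$, $z-u$ and $z$ lies in $E$. Thus three translates of $E$ cover $\frac12B$. ∎

**Theorem 1 (Restricted isometry property).** *Let $1\le s\le N$ and $0<\delta,\epsilon<1$, and let $A$ be as in §II-A. If*

$$
m\ge2^{13}\alpha^2\,\delta^{-2}\,\Xi\,\big(s\log(2\mathrm eN/s)+\log(6/\epsilon)\big), \tag{7}
$$

*then $\delta_s<\delta$ with probability at least $1-\epsilon$.*

*Proof.* Independently of $A$, choose a uniformly random set $S$ of $s$ coordinates, and then a uniformly random point $\xi$ in the unit ball of $\mathbb R^S$. If $\delta_s\ge\delta$, then Lemma 2 applies to at least one of the $\binom Ns$ choices of $S$. Conditioning on $A$ for the first inequality, and on $\xi$ for the second, Lemmas 2 and 1 give

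$$
\frac{\mathbb P(\delta_s\ge\delta)}{3\cdot2^s\binom Ns}\le\mathbb P\big(|Q(\xi)|\ge\delta/8\big)\le2\exp\Big(-\frac{\delta^2m}{2^{13}\alpha^2\Xi}\Big).
$$

The claim follows from $\binom Ns\le(\mathrm eN/s)^s$. ∎

The last factor of (7) is at most three times that of (4), and $\Xi\le\Xi^2$. Theorem 1 therefore contains the main theorem of [1], whose implied constant also depends on the $\alpha_c$.

**Remark 1 (Other sparsity bases).** For orthogonal $U$, the profiles $H_cU$ satisfy (2) and have the same $\Xi$. Hence Theorem 1 also holds for $AU$.

### C. Discussion: Volume versus covering

A covering proof must construct a net, bound its size, and control the error in passing from the net to the sphere. Lemma 2 replaces all three steps. The closest argument known to us is [7, Prop. 2], which also pays the volume ratio of two balls, in the form of a relative entropy. Here the ratio comes from a set inclusion, so no variational principle is needed.

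Transferring a large value from one point to its translates is a classical device, used for example in proving the uniform boundedness principle [10]. The Gaussian integral and series comparison in Lemma 1 follow Indyk and Naor's proof of the Johnson–Lindenstrauss lemma [11]. Keeping the individual variances $v_i$ in that calculation saves the factor $\Xi$.

## III. Distinct sampling with incoherent rows: Nonuniform recovery

### A. Setup

The matrices may now be complex. As in [1, §II], every row $\tilde a^*$ of every $\tilde A_c$ satisfies $\mathbb E\tilde a\tilde a^*=I$ and, almost surely, $\|\tilde a\|_\infty^2\le\mu$. Denote the rows of $A$ by $b_1^*,\dots,b_m^*$. From (2) and the bound $\|H_c^*\tilde a\|_\infty\le\|H_c\|_{1\to1}\|\tilde a\|_\infty$ we get

$$
\sum_{i=1}^m\mathbb E\,b_ib_i^*=I,\qquad\|b_i\|_\infty^2\le\frac Km,\qquad K=\mu\max_c\|H_c\|_{1\to1}^2. \tag{8}
$$

We use only (8) and the independence of the $b_i$. The proof thus covers both the fixed allocation of rows to sensors in [1] and the random allocation in [2].

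For a function $R:\mathbb C^N\to\mathbb R$, define

$$
R^\circ(z)=\sup_{h\in\mathbb C^N}\big\{2\operatorname{Re}z^*h-R(h)\big\}.
$$

If $R$ is the square of a seminorm, then rescaling $h$ shows that $R^\circ(z)$ is the least constant for which

$$
|z^*h|^2\le R^\circ(z)\,R(h)\quad\text{for all }h, \tag{9}
$$

with $R^\circ(z)=\infty$ if there is no such constant.

### B. Nonuniform recovery guarantee

We need the classical substitute for the parallelogram law in $\ell_p$ (see [12]). A proof is included for completeness.

**Lemma 3 (Uniform convexity).** *For $1<p\le2$ and $f,g\in\mathbb C^N$,*

$$
\|f+g\|_p^2+\|f-g\|_p^2\ge2\|f\|_p^2+2(p-1)\|g\|_p^2.
$$

*Proof.* By perturbing $f$, we may assume that no coordinate of $u=f+tg$ vanishes for any real $t$. Convexity of $r\mapsto r^{2/p}$, direct differentiation and Hölder's inequality give, in turn,

$$
\frac{d^2}{dt^2}\|u\|_p^2\ge\frac2p\|u\|_p^{2-p}\sum_j\frac{d^2}{dt^2}|u_j|^p\ge2(p-1)\|u\|_p^{2-p}\sum_j|u_j|^{p-2}|g_j|^2\ge2(p-1)\|g\|_p^2.
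$$

Thus $\|f+tg\|_p^2-(p-1)t^2\|g\|_p^2$ is convex in $t$. Compare its values at $t=0,\pm1$. ∎

The next lemma says that exchanging one eighth of an expected measurement for an actual measurement barely increases $R^\circ$.

**Lemma 4 (Exchanging one row).** *Let $q\ge2$, and let $R$ be the square of a seminorm on $\mathbb C^N$ such that*

$$
R(f+g)+R(f-g)\ge2R(f)+\tfrac2qR(g)\quad\text{for all }f,g. \tag{10}
$$

*Let $b$ be a bounded random vector with $\psi:=\mathbb E\big[(3qR^\circ(b))^q\big]\le1$, and put*

$$
R_b(h)=R(h)+|b^*h|^2-\tfrac18\mathbb E|b^*h|^2.
$$

*Then $\mathbb E\big[R_b^\circ(z)^q\big]\le(1+\psi)\,R^\circ(z)^q$ for every fixed $z$.*

*Proof.* Let $Y=3qR^\circ(b)$, and let $\chi$ be the indicator of $\{Y\le1\}$. Jensen's inequality gives $\mathbb EY\le1$, so by (9)

$$
\chi|b^*d|^2\le\frac{R(d)}{3q},\qquad\mathbb E|b^*d|^2\le\frac{R(d)}{3q}\qquad\text{for all }d. \tag{11}
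$$

In particular $R_b\ge0$. The cases $z=0$ and $R^\circ(z)=\infty$ are then trivial, so by homogeneity we may assume $R^\circ(z)=1$.

The function $J(f)=2\operatorname{Re}z^*f-R(f)$ attains its supremum $1$ at some $h$, because by (9) it is well defined modulo the null space of $R$ and tends to $-\infty$ at infinity there. Since $t\mapsto J(th)$ is maximal at $t=1$, we have $R(h)=1$. Applying (10) with $f=h+d/2$ and $g=d/2$ gives

$$
J(h+d)\le1-\frac{R(d)}{2q}\qquad\text{for all }d.
$$

Put $X=|b^*h|^2$, so that $3qX\le Y$. Using $\frac12|u|^2-|v|^2\le|u+v|^2\le2|u|^2+2|v|^2$, we find

$$
2\operatorname{Re}z^*(h+d)-R_b(h+d)\le1-\frac{\chi X}2+\frac{\mathbb EX}4+\Big[\chi|b^*d|^2+\frac{\mathbb E|b^*d|^2}4-\frac{R(d)}{2q}\Big].
$$

The bracket is nonpositive by (11). Taking the supremum over $d$ and using $1+r\le\mathrm e^r$ gives

$$
0\le R_b^\circ(z)\le\exp\big(\mathbb EX/4-\chi X/2\big).
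$$

Now $q\chi X/2\le1$, and $\mathrm e^{-r}\le1-r/2$ on $[0,1]$. Hence $\mathbb E\exp(-q\chi X/2)\le\exp(-q\,\mathbb E[\chi X]/4)$. Since $3q(1-\chi)X\le Y^q$, we conclude that

$$
\mathbb E\big[R_b^\circ(z)^q\big]\le\exp\Big(\frac q4\,\mathbb E[(1-\chi)X]\Big)\le\mathrm e^{\psi/12}\le1+\psi.\qquad\blacksquare
$$

**Theorem 2 (Nonuniform recovery).** *Fix $x\in\mathbb C^N$, $1\le s\le N$ and $0<\epsilon<1$, and let $A$ be as in §III-A. If*

$$
m\ge5000\,s\,K\log(70N/\epsilon), \tag{12}
$$

*then, with probability at least $1-\epsilon$, every minimizer $\hat x$ of (3) satisfies*

$$
\|x-\hat x\|_2\le6\,\sigma_s(x)_1+40\sqrt s\,\eta.
$$

*Proof.* Let $S$ index $s$ entries of $x$ of largest modulus. Let $z_0=\operatorname{sgn}(P_Sx)$, with $\operatorname{sgn}0=0$, and let $Z=\{z_0\}\cup\{\sqrt s\,e_k:k\in S\}$. Set $q=2\log(70N/\epsilon)$ and $p=q/(q-1)$. For $t=0,\dots,m$, define

$$
R_t(h)=\sum_{i\le t}|b_i^*h|^2+\frac18\sum_{i>t}\mathbb E|b_i^*h|^2+\frac{\|P_{S^c}h\|_p^2}{100s}.
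$$

Each $R_t$ is the square of a seminorm. It satisfies (10) by the parallelogram law and Lemma 3, since $p-1\ge1/q$. With $\nu_i$ denoting the law of $b_i$, define

$$
\Psi_t=\sum_{z\in Z}\Big(\frac{R_t^\circ(z)}{25s}\Big)^q+\sum_{i>t}\int\big(3qR_t^\circ(z)\big)^q\,d\nu_i(z).
$$

The first sum tracks the inequalities needed for recovery. The second tracks the hypothesis of Lemma 4 for the rows still to come.

*Step 1: $\min\{1,\Psi_t\}$ is a supermartingale.* Condition on $b_1,\dots,b_{t-1}$. There is nothing to prove if $\Psi_{t-1}>1$. Otherwise, let $\psi\le1$ be the term $i=t$ of $\Psi_{t-1}$. Apply Lemma 4 with $R=R_{t-1}$ and $b=b_t$, so that $R_b=R_t$. Summing and integrating over $z$ gives

$$
\mathbb E[\Psi_t\mid b_1,\dots,b_{t-1}]\le(1+\psi)(\Psi_{t-1}-\psi)\le\Psi_{t-1}.
$$

Consequently $\mathbb P(\Psi_m\ge1)\le\mathbb E\min\{1,\Psi_m\}\le\Psi_0$.

*Step 2: $\Psi_0\le\epsilon$.* By (8), $R_0(h)=\frac18\|h\|_2^2+\|P_{S^c}h\|_p^2/(100s)$. Hölder's inequality and $N^{2/q}\le\mathrm e$ give

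$$
R_0^\circ(z)\le8\|z\|_2^2,\qquad R_0^\circ(z)\le8\|P_Sz\|_2^2+100s\|z\|_q^2\le280\,s\|z\|_\infty^2.
$$

Put $Y_i=3qR_0^\circ(b_i)$. By (8) and (12), we have $\sum_i\mathbb EY_i\le24qN$ and $Y_i\le840\,qsK/m\le1/\mathrm e$. Therefore

$$
\Psi_0\le(s+1)(8/25)^q+24qN\mathrm e^{1-q}\le70qN\mathrm e^{-q}\le70N\mathrm e^{-q/2}=\epsilon.
$$

*Step 3: Recovery.* Suppose that $\Psi_m<1$. Then $R_m^\circ(z)\le25s$ for $z\in Z$. By (9) and $\|\cdot\|_p\le\|\cdot\|_1$,

$$
|z^*h|\le5\sqrt s\,\|Ah\|_2+\tfrac12\|P_{S^c}h\|_1\qquad\text{for all }z\in Z,\ h\in\mathbb C^N. \tag{13}
$$

Take $h=\hat x-x$, so that $\|Ah\|_2\le2\eta$. Minimality of $\hat x$ gives

$$
\|P_Sx\|_1+\sigma_s(x)_1\ge\|x+h\|_1\ge\|P_Sx\|_1+\operatorname{Re}z_0^*h+\|P_{S^c}h\|_1-\sigma_s(x)_1.
$$

Together with (13) for $z=z_0$, this yields $\|P_{S^c}h\|_1\le4\sigma_s(x)_1+20\sqrt s\,\eta$. Using (13) for $z=\sqrt s\,e_k$, we then get

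$$
\|P_Sh\|_2\le\sqrt s\max_{k\in S}|h_k|\le2\sigma_s(x)_1+20\sqrt s\,\eta.
$$

Adding these two bounds proves the theorem. ∎

For $N\ge2$ we have $\log(70N/\epsilon)\lesssim L$. Theorem 2 therefore contains the guarantee (5).

### C. Discussion: Row exchange versus golfing

The golfing proof has to choose batch sizes and tolerances, deal with failed batches, and bound the on-support and off-support columns by separate concentration inequalities. Here Lemma 4 is the only probabilistic estimate, and it is applied in the same way to every row.

Two of the underlying ideas come from other settings. Following a potential through rank-one updates is the method of Batson, Spielman and Srivastava [13], adapted to random rows by Srivastava and Vershynin [14]. The use of strong convexity to limit the effect of one sample comes from stability arguments in learning theory [15], [16]. We have not seen them combined in this way for sparse recovery. Order-optimal sample sizes for the related problem of matrix completion have recently appeared in [17], [18]. We have not compared their proofs with ours, and claim no priority for the improved logarithm in (12).

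## IV. Examples

### A. Diagonal and circulant sensor profiles

If $H_c=\operatorname{diag}(h_c)$, then $\|H_c\|_{2\to2}=\|H_c\|_{1\to1}=\|h_c\|_\infty$. If $H_c$ is circulant with first column $h_c$, then $\|H_c\|_{2\to2}\le\|H_c\|_{1\to1}=\|h_c\|_1$. When these norms stay bounded, neither (7) nor (12) grows with $C$.

### B. Nonoverlapping sensor profiles

Partition $\{1,\dots,N\}$ into sets $I_1,\dots,I_C$ of size at least $s$, and let $H_c=\sqrt C\,P_{I_c}$. Then $\Xi=C$. Only $m/C$ rows act on vectors supported in $I_1$, so $\delta_s<1$ forces $m\ge\Xi s$. The linear dependence on $\Xi$ in Theorem 1 is therefore necessary in general.
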